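# THE PRICE OF A REALIZABLE CENTER FOR SUBGROUP ESTIMATES IN PROGRAMMATIC WEAK SUPERVISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small labeled sample yields an estimate of the class proportion in each subgroup of a pool. When subgroups overlap, these estimates can contradict one another, so that no probabilistic labeling of the pool realizes them all. We ask how much accuracy each group must give up if all estimates have to come from one labeling. Existing guarantees charge each of $d$ groups a factor $\sqrt{\log d}$. We show that only a constant factor is needed until the groups outnumber the labels that reach them. If the $k$-th smallest group expects $\ell_k$ labeled draws, one labeling has root mean squared error $O(\sqrt{\log(2+k/\ell_k)/\ell_k})$ on that group, for every $k$. The labeling is computed by linear programming, and the overlaps and true labels are arbitrary. Thus $\ell$ labels support $\ell$ pool-wide statistics at the single-statistic rate $\ell^{-1/2}$, where least-squares projection can have constant error. A matching lower bound characterizes, up to universal constants, every combination of group-wise errors that can be guaranteed from the group sizes. The main tool shows that the moments of a random sample are close to those of a bounded reweighting of the pool.

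## 1 INTRODUCTION

A weak-supervision pipeline delivers one probabilistic label for each instance of a pool. Its audit delivers a table, with one estimated proportion for each labeling rule or subgroup. The two need not be compatible. For example, take two disjoint groups of equal size. One positive draw lands in the first and three negative draws land in the second. The table reports $1$ and $0$ for the groups and $1/4$ for their union. No labeling has these proportions.

Álvarez et al. (2025) build subgroup intervals from the labelings that lie within a tolerance box around such a table. Anonymous (2026) adds constraints estimated inside each group and calls the center of the box *realizable* when some labeling matches it exactly. In that paper's text experiments, the global center is realizable in only 44 of 200 repetitions.

This raises the question of what a realizable center costs. A group that expects $\ell_k$ draws can be estimated on its own with error of order $\ell_k^{-1/2}$, however many other groups are listed. Any labeling inside a jointly calibrated box gives realizable estimates, but its guarantee is $\sqrt{\log d/\ell_k}$ for $d$ groups. The logarithm pays for simultaneous coverage. A user who consults one group needs no such coverage, yet still has to share the labeling with all other users. We determine how much of the logarithm this sharing forces.

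The answer depends on the number of groups per local label. All groups can keep their individual rates when the $k$-th smallest expects at least order $k$ labels. Beyond that point the price is $\sqrt{\log(k/\ell_k)}$.

The paper makes three contributions.

- We show that projecting the empirical center onto the realizable set can destroy the accuracy of an individual estimate (Proposition 2).
- We construct a realizable center whose multiplicity budget grows with the number of labels, improving $\log d$ to $\log(2+k/\ell_k)$ (Section 4).
- We prove that this budget is necessary, which determines the attainable errors up to universal constants (Section 5).

## 2 RELATED WORK

**Consistent releases.** Private query answers are commonly projected onto a consistent set (Hay et al., 2010). The closest precedent for our question is due to Abowd et al. (2021). They measure error separately for each query and show that releasing differentially private microdata can cost logarithmic factors, for disjoint counts and their sum. We adopt their per-query viewpoint. Our noise comes from label sampling, and our groups overlap arbitrarily.

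**Group-conditional prediction.** Multiaccuracy asks one predictor to have the right mean on many groups (Hébert-Johnson et al., 2018; Kim et al., 2019). Hu et al. (2022) treat a known input distribution, as in our setting. These works control the largest error over groups, whose worst-case order is $\sqrt{\log d/\ell}$. To our knowledge, no better general rate was known for the error of such a predictor on each fixed group. Bergam et al. (2026) distinguish fixed from sample-dependent evaluation groups for classification error, a different loss.

**Residual correction.** The difference estimator (Cassel et al., 1976) and prediction-powered inference (Angelopoulos et al., 2023) correct a predicted mean by sampled residuals. Our update damps this correction and repeats it on fresh batches, as in multiaccuracy boosting. The new step is to show that each corrected table is nearly realizable.

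**Dense models and discrepancy.** Dense model theorems replace a sparse set by a bounded function that passes the same tests (Green & Tao, 2008). We use the duality argument of Reingold et al. (2008) and Gowers (2010) to prove a sharp version for random samples. Its rate is familiar from discrepancy theory (Spencer, 1985; Reis & Rothvoss, 2022). There the points are chosen, whereas ours are random.

**Chaining.** The proof uses Maurey's rounding method (see Carl, 1985), the margin argument of Schapire et al. (1998), offset symmetrization (Liang et al., 2015) and the majorizing measure theorem (Talagrand, 2014). Tracking the largest coordinates along a chain also appears in Mendelson (2011).

## 3 REALIZABLE CENTERS AND ROW-WISE ERROR

We first specify the targets and the error criterion, and then examine the obvious way to enforce realizability. Throughout, $C$ and $c$ denote positive universal constants that may change between lines.

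**Setting.** A pool $[n]$ has fixed unknown labels $y_i$ in a finite set $\mathcal Y$. We observe the labels at $\ell$ independent uniform positions $J_1,\dots,J_\ell$. An *assignment* is a vector $p\in\Delta(\mathcal Y)^n$ of label distributions. The true assignment $p^\circ$ puts mass one on each $y_i$.

There are $d$ *rows*, fixed and known before sampling. Row $k$ consists of a non-empty group $I_k\subseteq[n]$ and a feature $\Phi_k:[n]\times\mathcal Y\to[0,1]$. Writing $\Phi_k(i,p_i)=\sum_y p_i(y)\Phi_k(i,y)$, we set
$$g_k(p)=\frac1{|I_k|}\sum_{i\in I_k}\Phi_k(i,p_i),\qquad \tau_k=g_k(p^\circ),\qquad \ell_k=\frac{\ell|I_k|}{n}.$$
Here $\tau_k$ is the target and $\ell_k$ is the *expected* number of draws in the group. Taking $I_k=[n]$ gives the global moments of Álvarez et al. (2025). Taking $\Phi_k(i,y)=\mathbb 1\{y=1\}$ gives the prevalence anchors of Anonymous (2026).

**Definition 1 (Realizable center).** A realizable center is an estimate $g(\hat p)$, where $\hat p$ is an assignment computed from the labeled draws. Its error in row $k$ is $|g_k(\hat p)-\tau_k|$.

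We seek error bounds that hold for every labeling and every fixed row. The assignment $\hat p$ may not depend on which row is evaluated.

**Error caused by projection.** The realizable vectors form a compact convex set containing $\tau$. Projecting the empirical moments onto it cannot increase their total squared error. It can, however, concentrate that error in one row.

**Proposition 2 (Projection).** *For all $d,\ell\ge1$ there is a labeled pool with $d+1$ pool-wide rows on which the Euclidean projection of the empirical moments has expected error at least $c\min\{1,d/\ell\}$ in one row.*

In the example of Appendix A, every label is positive and the damaged row is the pool prevalence. Projection therefore loses the rate $\ell^{-1/2}$ once $d\gg\sqrt\ell$, and it has constant error at $d=\ell$.

## 4 DAMPED RESIDUAL CORRECTION

We move an assignment toward the truth in short steps, each of which is nearly realizable. The tolerance needed for a step determines the final error.

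**A budget that grows with the labels.** We aim for error $\sqrt{b_k/\ell_k}$ in row $k$. A weighted Bonferroni correction would require $\sum_k e^{-b_k}\le1$. We need much less.

**Definition 3 (Affordable profile).** Numbers $b_1,\dots,b_d\ge1$ are *affordable* if
$$\sum_{k:\ \ell_k\le L}e^{-b_k}\le L\qquad\text{for every }L>0.\tag{1}$$

The rows that expect at most $L$ labels thus share a budget of $L$. The next theorem explains why this suffices. Put $\psi(x)=\sqrt x+x$.

**Theorem 4 (Bounded reweighting).** *There is a universal $K\ge1$ with the following property. Let $X,X_1,\dots,X_m$ be independent and uniform on $[n]$, and let $v_1,\dots,v_d:[n]\to[-1,1]$. Suppose that $\mu_k>0$ and $a_k\ge u\ge1$ satisfy*
$$m\,\mathbb E v_k(X)^2\le\mu_k,\qquad \sum_{k:\ \mu_k\le L}e^{-a_k}\le L\quad\text{for every }L>0.$$
*With probability at least $1-8e^{-u}$, there is $w:[n]\to[0,6]$ such that*
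$$\Big|\sum_{r=1}^m v_k(X_r)-\frac mn\sum_{i=1}^n w(i)v_k(i)\Big|\le K\mu_k\,\psi(a_k/\mu_k)\qquad\text{for all }k.\tag{2}$$

For $m$ bounded functions, all $m$ sample means are matched within $O(m^{-1/2})$. The unweighted pool can miss some of them by order $\sqrt{\log m/m}$.

**Constructing the assignment.** Let $m_t=\lfloor(\ell/7)(6/7)^t\rfloor$ for $t\ge0$, and let $H$ be the first index with $m_H=0$. Since $\sum_t m_t\le\ell$, we can fix disjoint batches $S_0,\dots,S_{H-1}$ of draw indices with $|S_t|=m_t$. For an affordable profile, put
$$\mu_{k,t}=m_t|I_k|/n,\qquad a_{k,t}=b_k+\log(\ell/m_t).$$
Start from any fixed assignment $p^H$. For $t=H-1,\dots,0$, compute the damped correction
$$z_k^t=g_k(p^{t+1})+\frac1{6\mu_{k,t}}\sum_{r\in S_t:\ J_r\in I_k}\big[\Phi_k(J_r,y_{J_r})-\Phi_k(J_r,p^{t+1}_{J_r})\big].\tag{3}$$
Let $U_t$ be the least positive integer $u$ for which some assignment $p$ satisfies
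$$|g_k(p)-z_k^t|\le K\psi\big((a_{k,t}+u)/\mu_{k,t}\big)\qquad\text{for all }k.\tag{4}$$
Choose such an assignment $p^t$ by any fixed rule, and finally return $\hat p=p^0$.

Condition (4) is a linear feasibility problem. It is satisfied by $p^{t+1}$ when $u=m_t$, so bisection computes $\hat p$ with $O(\log^2\ell)$ linear programs.

**Precision of each row.** The damping factor $1/6$ turns the weights of Theorem 4 into mixing probabilities between the current assignment and the truth. The mixture is unknown, but its existence keeps $U_t$ small.

**Theorem 5 (Row-wise precision).** *For every affordable profile, every labeling, every row $k$ and every $u\ge1$,*
$$\mathbb P\Big\{|g_k(\hat p)-\tau_k|>C\sqrt{(b_k+u)/\ell_k}\Big\}\le e^{-u}.\tag{5}$$

**Corollary 6 (Groups per label).** *Order the rows so that $\ell_1\le\dots\le\ell_d$. The profile $b_k=2\log(2+k/\ell_k)$ is affordable, and its estimator satisfies*
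$$\mathbb E\big(g_k(\hat p)-\tau_k\big)^2\le C\,\frac{\log(2+k/\ell_k)}{\ell_k}\qquad\text{for every labeling and every }k.$$

The constants do not depend on the pool size or the number of classes. Appendices B and C contain the proofs.

**Intervals, hard labels and learned groups.** The estimator does not depend on the level $u$ in (5). A union bound therefore shows that the assignment of Corollary 6 also has the usual simultaneous error $O(\sqrt{\log(ed/\delta)/\ell_k})$, with probability $1-\delta$. A tolerance box of this size around $g(\hat p)$ has simultaneous coverage, and its feasible set is never empty.

If $\ell\le n$, we may draw one hard label from each $\hat p_i$ independently. Since $|I_k|\ge\ell_k$, Hoeffding's inequality preserves (5) with a larger constant. For rows learned from an independent selection sample, all statements apply conditionally on that sample.

## 5 NECESSITY OF THE BUDGET

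Condition (1) came from our construction. We now show that every realizable center obeys it.

**Theorem 7 (Budget lower bound).** *Fix $\ell$, rational numbers $\ell_1,\dots,\ell_d\in(0,\ell]$, and $b_k>0$ with $\gamma_k:=\sqrt{b_k/\ell_k}\le1/8$. There is a binary-label pool with $d$ rows having these expected counts on which the following holds. Suppose that a possibly randomized assignment $\hat p$ satisfies*
$$\mathbb P\{|g_k(\hat p)-\tau_k|\le\gamma_k\}\ge3/4$$
*for every labeling and every $k$. Then every $b_k\ge1/500$, and*
$$\sum_{k:\ \ell_k\le L}b_k\,e^{-64b_k}\le L\qquad\text{for every }L>0.\tag{6}$$

For $b_k\ge1$, inequality (6) implies that $(64b_k)$ is affordable. Theorems 5 and 7 thus characterize, up to a universal factor, the errors that can be guaranteed from the group sizes. Rows with $\gamma_k>1/8$ can be omitted, because their error never exceeds $8\gamma_k$. Taking all $b_k$ equal to a constant and $L=\ell_k$ shows that the individual rates require the $k$-th smallest group to expect order $k$ labels.

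**Groups of equal size.** For rational $\ell_0\in(0,\ell]$, consider all pools with $d$ rows that each expect $\ell_0$ draws. Let $\gamma^\star(d,\ell_0)$ be the infimum of the errors that realizable centers can guarantee on all these pools, with probability $3/4$ for each labeling and row.

**Corollary 8 (Minimax rate).** *Up to universal constants,*
$$\gamma^\star(d,\ell_0)\asymp\min\Big\{1,\sqrt{\log(2+d/\ell_0)/\ell_0}\Big\}.$$

The proof in Appendix D uses labeling functions with orthogonal votes. An accurate estimator must occasionally report that a useless function is informative. A single labeling can agree appreciably with only a limited number of them.

## 6 CONCLUSION

Requiring all subgroup estimates to come from one labeling has a cost governed by the number of groups per local label. The cost is a constant factor until this ratio exceeds one, and then grows as the square root of its logarithm. Damped residual correction attains this rate for arbitrary overlaps, and no realizable center improves on it in the worst case.

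## AI USE STATEMENT

An AI system formulated the results, derived the proofs and wrote this manuscript. The proofs have not been independently verified.

## REFERENCES

J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. *NeurIPS*, 2021. arXiv:2110.13239.

V. Álvarez, S. Mazuelas, S. An, and S. Dasgupta. Reliable programmatic weak supervision with confidence intervals for label probabilities. *IEEE TPAMI*, 2025.

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

Anonymous. Group-local anchoring for subgroup intervals in programmatic weak supervision. Submitted to ICLR 2027, 2026.

N. Bergam, S. Deng, and D. Hsu. The price of multi-group transductive learning. arXiv:2606.04423, 2026.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

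B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Annales de l'Institut Fourier*, 35, 1985.

C. M. Cassel, C. E. Särndal, and J. H. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 63, 1976.

L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117, 2010.

W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society*, 42, 2010.

B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. *Annals of Mathematics*, 167, 2008.

M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 3, 2010.

U. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

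L. Hu, C. Peale, and O. Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*, 2022. arXiv:2203.04536.

M. P. Kim, A. Ghorbani, and J. Zou. Multiaccuracy: Black-box post-processing for fairness in classification. *AIES*, 2019.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

S. Mendelson. Discrepancy, chaining and subgaussian processes. *Annals of Probability*, 39, 2011.

O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998.

J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 289, 1985.

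M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

## A PROOF OF PROPOSITION 2

Let the pool be $\{\pm1\}^d$, with $\mathcal Y=\{\pm1\}$ and every true label $+1$. For an instance $\sigma$, set $\sigma_0=1$. Row $k\in\{0,\dots,d\}$ has feature $\mathbb 1\{y=\sigma_k\}$. Put $B(p)=2g(p)-\mathbf 1$, so that $B_k(p)$ is the pool average of $\sigma_k\,(p_\sigma(1)-p_\sigma(-1))$. Bessel's inequality gives $\|B(p)\|_2\le1$.

In these coordinates the truth is the basis vector $e_0$. The empirical vector is $e_0+\xi$, where $\xi_0=0$ and the other $\xi_k$ are independent averages of $\ell$ random signs. Write its projection as $e_0+D$.

Label each instance by the sign of $\sum_k\xi_k\sigma_k$, and let $e_0+\zeta$ be the resulting realizable vector. Then $\|\zeta\|_2\le2$, and Khintchine's inequality gives $\langle\xi,\zeta\rangle\ge\|\xi\|_2/2$. The projection satisfies $\langle\xi-D,\zeta-D\rangle\le0$. Hence
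$$\|\xi\|_2/2\le\langle\xi+\zeta,D\rangle\le(\|\xi\|_2+2)\|D\|_2.$$
From $\|e_0+D\|_2\le1$ we get $|D_0|\ge\|D\|_2^2/2$. The error $|D_0|/2$ in row $0$ is therefore at least $c\min\{1,\|\xi\|_2^2\}$.

Finally, $\mathbb E\|\xi\|_2^2=d/\ell$ and $\mathbb E\|\xi\|_2^4\le3(d/\ell)^2$. The Paley–Zygmund inequality gives $\|\xi\|_2^2\ge d/(2\ell)$ with probability at least $1/12$. □

## B PROOF OF THEOREM 4

We reduce (2) to a bound for random signs, approximate the relevant convex hull, and chain the approximations. Besides standard concentration inequalities, we use two published results.

- **Nemirovski's inequality** (Dümbgen et al., 2010). Independent centered random vectors $Y_k\in\mathbb R^m$ satisfy $\mathbb E\|\sum_kY_k\|_4^2\le3\sum_k\mathbb E\|Y_k\|_4^2$.
- **The majorizing measure theorem** (Talagrand, 2014, Theorem 2.4.1). Let $R\subset\mathbb R^m$ be compact and let $G$ be a standard Gaussian vector. There are sets $A_j\subseteq R$ with $|A_j|\le2^{2^j}$ such that
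$$\sup_{x\in R}\sum_{j\ge0}2^{j/2}\min_{a\in A_j}\|x-a\|_2\le C\,\mathbb E\sup_{x\in R}\langle G,x\rangle.$$

### B.1 Reduction to random signs

For $h\ge0$, let $D_h$ contain the indices $k$ for which $2^h$ is the least power of two at or above $\max\{\mu_k,a_k\}$. Then
$$u\le a_k\le2^h\quad(k\in D_h),\qquad\sum_{k\in D_h}e^{-a_k}\le2^h.\tag{7}$$
For $k\in D_h$, put $\lambda_k=\sqrt{2^ha_k}$, which is at most $\sqrt2\,\mu_k\psi(a_k/\mu_k)$. Let $F=\{\sum_k\alpha_kv_k/\lambda_k:\|\alpha\|_1\le1\}$, and write $f_+=\max\{f,0\}$. The minimax theorem gives
$$\min_{w\in[0,6]^n}\max_k\frac1{\lambda_k}\Big|\sum_rv_k(X_r)-\frac mn\sum_iw(i)v_k(i)\Big|=\max_{f\in F}\Big[\sum_rf(X_r)-6m\,\mathbb Ef_+(X)\Big].\tag{8}$$
It suffices to show that (8) exceeds $2K_0$ with probability at most $8e^{-u}$, for a universal $K_0$.

Suppose that it does exceed $2K_0$, and fix a maximizer $f$. Let $X'_1,\dots,X'_m$ be an independent sample. By Markov's inequality, $\sum_rf_+(X'_r)\le2m\mathbb Ef_+(X)$ with conditional probability at least $1/2$. In that case
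$$\sum_r\big[f_+(X_r)-3f_+(X'_r)\big]>2K_0.$$
Take independent uniform signs $\epsilon_r$, and exchange $X_r$ with $X'_r$ whenever $\epsilon_r=-1$. This preserves the joint law and turns each summand into $(2\epsilon_r-1)f_+(X_r)+(-2\epsilon_r-1)f_+(X'_r)$. The failure probability is thus at most
$$4\,\mathbb P\Big\{\sup_{f\in F}\sum_r(2\epsilon_r-1)f_+(X_r)>K_0\Big\}.\tag{9}$$

For $k\in D_h$ we have $\mathbb E\exp\sum_rv_k(X_r)^2\le\exp((e-1)2^h)$. Hence
$$\mathbb P\Big\{\sum_rv_k(X_r)^2>5\cdot2^h\Big\}\le e^{-3\cdot2^h}\le e^{-u}e^{-a_k}e^{-2^h}.$$
By (7), these probabilities sum to at most $e^{-u}\sum_h2^he^{-2^h}\le e^{-u}$. Outside these events, the vectors $x_k=(v_k(X_r)/\lambda_k)_{r\le m}$ satisfy
$$\|x_k\|_2^2\le\frac5{a_k},\qquad\|x_k\|_\infty\le\frac1{\sqrt{2^ha_k}}\le\frac1u,\qquad\|x_k\|_4^2\le\frac{\sqrt5}{2^{h/2}a_k}.\tag{10}$$

Fix such a sample, and let $T=\{\sum_k\alpha_kx_k:\|\alpha\|_1\le1\}$. By (9), the theorem follows once we prove
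$$\mathbb P_\epsilon\Big\{\sup_{f\in T}\big(2\langle\epsilon,f_+\rangle-\|f_+\|_1\big)>K_0\Big\}\le e^{-u}.\tag{11}$$

### B.2 Approximation on the largest coordinates

Let $\|x\|_{(j)}$ be the largest Euclidean norm of a restriction of $x$ to at most $2^j$ coordinates. This is a norm, and $\|x\|_{(j)}\le\min\{\|x\|_2,\,2^{j/4}\|x\|_4\}$.

**Lemma 9.** *There are sets $N_j\subset\mathbb R^m$ with $\log|N_j|\le C2^j$ such that every $f\in T$ has approximants $f_j\in N_j$ satisfying*
$$\sum_{j\ge0}2^{j/2}\|f-f_j\|_{(j)}\le C.$$

*Proof.* Let $T_h=\{\sum_{k\in D_h}\alpha_kx_k:\|\alpha\|_1\le1\}$.

**Rounding within one size class.** Fix $h$ and a real $q\in(0,2^h]$. Put $\kappa=1+\log(2^h/q)$, and put $c_k=a_k+\log(2^h/q)$ for $k\in D_h$. Then $1\le c_k\le\kappa a_k$, and (7) gives $\sum_ke^{-c_k}\le q$. Define
$$M(h,q)=\Big\{\sum_{k\in D_h}\frac{c_k\nu_k}q\,x_k:\ \nu_k\in\mathbb Z,\ \sum_kc_k|\nu_k|\le4q\Big\}\subseteq4T_h.$$
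This set is $\{0\}$ when $q<1/4$. In general,
$$|M(h,q)|\le e^{4q}\prod_k\sum_{\nu\in\mathbb Z}e^{-c_k|\nu|}\le e^{4q}\prod_k(1+4e^{-c_k})\le e^{8q}.\tag{12}$$

Given $x=\sum_k\alpha_kx_k\in T_h$, round each $\alpha_k$ independently and without bias to an adjacent multiple $\tilde\alpha_k$ of $c_k/q$. Then $\mathbb E|\tilde\alpha_k|=|\alpha_k|$ and $\operatorname{Var}\tilde\alpha_k\le|\alpha_k|c_k/q$. For $\tilde x=\sum_k\tilde\alpha_kx_k$, the bounds (10) and Nemirovski's inequality give
$$\mathbb E\|x-\tilde x\|_2^2\le5\kappa/q,\qquad\mathbb E\|x-\tilde x\|_4^2\le3\sqrt5\,\kappa\,2^{-h/2}/q.$$
Apply Markov's inequality with factor four to these two errors and to $\|\tilde\alpha\|_1$. Some outcome has $\|\tilde\alpha\|_1\le4$, and hence $\tilde x\in M(h,q)$, together with
$$\|x-\tilde x\|_2^2\le20\kappa/q,\qquad\|x-\tilde x\|_4^2\le27\kappa\,2^{-h/2}/q.\tag{13}$$

**The rounding residuals.** At $q=2^h$ we have $\kappa=1$ and $c_k=a_k$. Thus $T_h\subseteq M(h,2^h)+R_h$, where
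$$R_h=\Big\{x=\sum_{k\in D_h}\zeta_kx_k:\ \|\zeta\|_1\le5,\ \ |\zeta_k|\le a_k2^{-h},\ \ \|x\|_2^2\le20\cdot2^{-h}\Big\}.$$
Let $Z_h=\sup_{x\in R_h}\langle G,x\rangle$. The first two constraints imply
$$Z_h\le25+2^{-h}\sum_{k\in D_h}a_k\big(|\langle G,x_k\rangle|-5\big)_+.$$
The variable $\langle G,x_k\rangle$ has variance at most $5/a_k$. The $k$-th summand therefore has expectation at most $\sqrt{5a_k}\,e^{-5a_k/2}\le e^{-a_k}$, and (7) gives $\mathbb EZ_h\le26$.

The third constraint and the Gaussian Poincaré inequality give $\operatorname{Var}Z_h\le20\cdot2^{-h}$. Consequently
$$\mathbb E\max_hZ_h\le26+\Big(\sum_h\operatorname{Var}Z_h\Big)^{1/2}\le C.$$
Apply the majorizing measure theorem to $R=4\operatorname{conv}\bigcup_hR_h$, and let $\pi_j(x)$ be a nearest point to $x$ in $A_j$. Then
$$\sum_j2^{j/2}\|x-\pi_j(x)\|_2\le C\qquad\text{for all }x\in R.\tag{14}$$

**Combining the size classes.** Take $f=\sum_k\alpha_kx_k\in T$. Let $\beta_h$ be the least member of $\{1,1/2,\dots,2^{-h}\}$ that is at least $\sum_{k\in D_h}|\alpha_k|$. Then $\sum_h\beta_h\le4$, and
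$$f=\sum_h\beta_h(\xi^h+\chi^h)\qquad\text{with }\xi^h\in M(h,2^h),\ \chi^h\in R_h.$$
Since $0\in R_h$, the vector $\chi=\sum_h\beta_h\chi^h$ lies in $R$.

For $j<h$, set $q_{h,j}=2^{j-(h-j)/4}$. The corresponding $\kappa$ is at most $1+h-j$. Applying (13) to $\xi^h/4\in T_h$ yields $\xi^{h,j}\in4M(h,q_{h,j})$ with
$$2^{j/2}\|\xi^h-\xi^{h,j}\|_{(j)}\le2^{3j/4}\|\xi^h-\xi^{h,j}\|_4\le C\sqrt{1+h-j}\;2^{-(h-j)/8}.\tag{15}$$
Define
$$f_j=\pi_j(\chi)+\sum_{h\le j}\beta_h\xi^h+\sum_{h>j}\beta_h\xi^{h,j}.$$
For each $h$, the right side of (15) sums over $j<h$ to at most $C$. Together with (14) and $\sum_h\beta_h\le4$, this proves the approximation bound.

Let $N_j$ collect all possible values of $f_j$. Terms with $h>5j+8$ vanish, because then $q_{h,j}<1/4$. Each $\beta_h$ takes at most $h+1$ values. By (12),
$$\log|N_j|\le2^j+\sum_{h\le5j+8}\log(h+1)+8\sum_{h\le j}2^h+8\sum_{h>j}q_{h,j}\le C2^j.\qquad\square$$

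### B.3 Chaining the positive parts

We now prove (11). Each approximant is thresholded, so that its small errors matter only on coordinates that contribute to $\|f_+\|_1$.

**Thresholds.** Let $j_0\ge0$ be the least integer with $2^{j_0}\ge u$. Replace $f_{j_0}$ by $0$ for every $f\in T$. By (10), $2^{j_0/2}\|f\|_{(j_0)}\le2^{j_0}/u\le2$. Put $\eta_{j_0}=2$, and put $\eta_j=2^{j/2}\|f-f_j\|_{(j)}$ for $j>j_0$. For $j\ge j_0$, set
$$s_j=\sum_{l\ge j_0}2^{-|l-j|/2}\eta_l.$$
Then $s_j\ge\max\{\eta_j,2^{-j/2}\}$ and $s_{j+1}/s_j\in[2^{-1/2},2^{1/2}]$. Lemma 9 gives $\sum_js_j\le C$.

Let $\theta_j$ be the least integer power of two at or above $2^{-j}s_j$. It follows that
$$\|f-f_j\|_{(j)}\le2^{j/2}\theta_j,\qquad\sum_j2^j\theta_j\le C,\qquad\theta_{j+1}\le\theta_j\le4\theta_{j+1},\qquad\theta_{j+2}\le\theta_j/2.\tag{16}$$
Also $2^{-3j/2}\le\theta_j\le C2^{-j}$, so $\theta_j$ takes at most $C(1+j)$ values as $f$ varies.

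Let $n_j=|\{r:f(r)>\theta_j\}|$. Each power of two occurs at most twice among the $\theta_j$. Hence
$$\sum_j\theta_jn_j=\sum_r\ \sum_{j:\ \theta_j<f(r)}\theta_j\le4\|f_+\|_1.\tag{17}$$

**Increments.** Define $V_j=(f_j-2\theta_j)_+$ and $W_j=(f-2\theta_j)_+$ coordinatewise. By (16), fewer than $2^j$ coordinates have $|f(r)-f_j(r)|>\theta_j$. On these coordinates, $V_j-W_j$ has Euclidean norm at most $2^{j/2}\theta_j$. On every other coordinate, $|V_j(r)-W_j(r)|\le\theta_j$, and both values are zero unless $f(r)>\theta_j$. Therefore
$$\|V_j-W_j\|_2\le\theta_j\big(2^{j/2}+\sqrt{n_j}\big).$$
In particular $V_j\to f_+$, while $V_{j_0}=0$. We also have $\|W_{j+1}-W_j\|_2\le2\theta_j\sqrt{n_{j+1}}$ and $n_j\le n_{j+1}$. Thus
$$\|V_{j+1}-V_j\|_2\le C\theta_{j+1}\big(2^{j/2}+\sqrt{n_{j+1}}\big).\tag{18}$$

**Summing the chain.** As $f$ varies, the pair $(V_j,V_{j+1})$ takes at most $e^{C2^j}$ values. Hoeffding's inequality and a union bound show that
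$$\langle\epsilon,V_{j+1}-V_j\rangle\le C2^{j/2}\|V_{j+1}-V_j\|_2\qquad\text{for all }f\in T\text{ and }j\ge j_0,$$
except with probability $\sum_{j\ge j_0}e^{-2^{j+1}}\le e^{-u}$. On this event, (16)–(18) and the arithmetic–geometric mean inequality give
$$\langle\epsilon,f_+\rangle\le C\sum_j\theta_j\big(2^j+\sqrt{2^jn_j}\big)\le C\sum_j2^j\theta_j+\frac18\sum_j\theta_jn_j\le C+\frac12\|f_+\|_1.$$
This proves (11), and with it Theorem 4. □

## C PROOFS OF THEOREM 5 AND COROLLARY 6

### C.1 Feasibility of each step

Fix $t<H$ and condition on the batches used before $S_t$. This fixes $p^{t+1}$ and the functions
$$v_k(i)=\mathbb 1\{i\in I_k\}\big[\Phi_k(i,y_i)-\Phi_k(i,p^{t+1}_i)\big]\in[-1,1].$$
They satisfy $m_t\mathbb Ev_k(X)^2\le\mu_{k,t}$. Condition (1) gives
$$\sum_{k:\ \mu_{k,t}\le L}e^{-a_{k,t}}=\frac{m_t}\ell\sum_{k:\ \ell_k\le L\ell/m_t}e^{-b_k}\le L.$$
For an integer $s\ge1$, apply Theorem 4 with $u=s$ and $a_k=a_{k,t}+s$. When the weights $w$ exist, define the assignment
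$$p_i=\big(1-w(i)/6\big)\,p_i^{t+1}+\big(w(i)/6\big)\,p_i^\circ.$$
Its moments are
$$g_k(p)=g_k(p^{t+1})+\frac1{6\mu_{k,t}}\cdot\frac{m_t}n\sum_iw(i)v_k(i).$$
By (2) and (3), this assignment satisfies (4) at level $s$. Hence $\mathbb P\{U_t>s\}\le8e^{-s}$.

### C.2 Accumulated error

Fix $k$ and $u\ge1$. Write $e_t=g_k(p^t)-\tau_k$ and $u_t=\lceil u\rceil+t+3$. With $v_k$ as above, let $\Delta_t=\sum_{r\in S_t}v_k(J_r)-m_t\mathbb Ev_k(X)$. Since $m_t\mathbb Ev_k(X)=-\mu_{k,t}e_{t+1}$,
$$e_t=\frac56\,e_{t+1}+\frac{\Delta_t}{6\mu_{k,t}}+\big(g_k(p^t)-z_k^t\big).$$
Conditionally on the earlier batches, Bernstein's inequality gives $|\Delta_t|\le\sqrt{2\mu_{k,t}u_t}+u_t$, except with probability $2e^{-u_t}$. This bound and $U_t\le u_t$ therefore hold for all $t$, except with probability $\sum_t10e^{-u_t}\le e^{-u}$. On that event,
$$|e_t|\le\tfrac56|e_{t+1}|+C\psi\big((a_{k,t}+u_t)/\mu_{k,t}\big).$$

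Put $x=(b_k+u)/\ell_k$. For $t<H$ we have $m_t\ge(\ell/14)(6/7)^t$, so the argument of $\psi$ is at most $C(1+t)(7/6)^tx$. Moreover $|e_H|\le1$ and $(5/6)^H\le(6/7)^H<7/\ell\le7x$. Unrolling the recursion gives
$$|e_0|\le7x+C\psi(x)\sum_{t\ge0}(1+t)(35/36)^t\le C\psi(x).$$
If $x\le1$, then $\psi(x)\le2\sqrt x$. If $x>1$, then $|e_0|\le1\le\sqrt x$. This proves (5). □

### C.3 The ordered profile

The numbers $b_k=2\log(2+k/\ell_k)$ exceed one, and
$$\sum_{k:\ \ell_k\le L}e^{-b_k}\le\sum_{k\ge1}(2+k/L)^{-2}\le\int_0^\infty(2+x/L)^{-2}\,dx=L/2.$$
Integrating the tail bound (5) proves Corollary 6. □

## D PROOFS FOR SECTION 5

### D.1 Budget lower bound

**The pool.** Let $Q>d$ be a power of two. Choose $n\ge\ell/\min_kb_k$ so that every $n\ell_k/\ell$ is an integer multiple of $Q$, and set $I_k=\{1,\dots,n\ell_k/\ell\}$. Let $\sigma_1,\dots,\sigma_d$ be distinct non-constant rows of the Sylvester–Hadamard matrix of order $Q$, repeated periodically along $[n]$.

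Take $\mathcal Y=\{\pm1\}$ and $\Phi_k(i,y)=\mathbb 1\{y=\sigma_k(i)\}$. Row $k$ is then the accuracy of a labeling function that votes $\sigma_k$ on $I_k$ and abstains elsewhere. Put
$$B_k(p)=2g_k(p)-1=\frac1{|I_k|}\sum_{i\in I_k}\sigma_k(i)\big(p_i(1)-p_i(-1)\big).$$
The vectors $\sigma_k\mathbb 1_{I_k}$ are orthogonal, since any two groups intersect in whole periods. Those with $\ell_k\le L$ are supported on a common set of at most $nL/\ell$ instances. Bessel's inequality on that set shows that every assignment satisfies
$$\sum_{k:\ \ell_k\le L}\ell_kB_k(p)^2\le L.\tag{19}$$

**Change of measure.** We use a second-moment comparison in the manner of Brown & Low (1996). Under $\mathbb P_0$, let the labels be independent uniform signs. For fixed $k$, define $\mathbb P_\pm$ by keeping the labels independent and changing their means to $\pm8\gamma_k\sigma_k(i)$ on $I_k$.

Under $\mathbb P_\pm$, the value $B_k(p^\circ)$ has mean $\pm8\gamma_k$. Its variance is at most $1/|I_k|\le\gamma_k^2$. Chebyshev's inequality gives $\pm B_k(p^\circ)\ge4\gamma_k$ with probability at least $15/16$. The assumed accuracy then implies
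$$\mathbb P_\pm\{\pm B_k(\hat p)\ge2\gamma_k\}\ge11/16.\tag{20}$$

The likelihood ratio of the observed data under $\mathbb P_\pm$ against $\mathbb P_0$ is $\prod_i(1\pm8\gamma_k\sigma_k(i)y_i)$, over the distinct sampled instances of $I_k$. Their number is at most the number of draws in $I_k$. The second moment of this ratio under $\mathbb P_0$ is therefore at most
$$(1+64\gamma_k^2\ell_k/\ell)^\ell\le e^{64b_k}.$$
By (20) and the Cauchy–Schwarz inequality, $\mathbb P_0\{B_k(\hat p)\ge2\gamma_k\}\ge e^{-64b_k}/4$. Hence
$$\mathbb E_0\big[\ell_kB_k(\hat p)^2\big]\ge b_ke^{-64b_k}.$$
Taking the $\mathbb P_0$-expectation of (19) at $p=\hat p$ proves (6).

The two events in (20) are disjoint, so one has $\mathbb P_0$-probability at most $1/2$. The corresponding law of the data is at total variation distance at least $3/16$ from its law under $\mathbb P_0$. The $\chi^2$-divergence is at least four times the square of this distance. Thus $e^{64b_k}-1\ge9/64$, which gives $b_k\ge1/500$. □

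The obstruction also applies to plain class proportions. Row $k$ averages the positive proportion on the half of $I_k$ where $\sigma_k=1$ and the negative proportion on the other half. Error at most $\gamma_k$ with probability $7/8$ on each half therefore implies the hypothesis of Theorem 7.

### D.2 Groups of equal size

For the upper bound in Corollary 8, apply Theorem 5 with the profile of Corollary 6 and $u=2$. Errors also never exceed one.

For the lower bound, suppose that some $\gamma\in(0,1/8]$ can be guaranteed, and put $b=\gamma^2\ell_0$. Theorem 7 with $L=\ell_0$ gives $b\ge1/500$ and $d/\ell_0\le500e^{64b}$. Consequently
$$\log(2+d/\ell_0)\le\log502+64b\le Cb,$$
which is the required bound on $\gamma$. For $\gamma>1/8$ the claim is immediate. □

## E SCOPE OF THE RESULTS

The estimator uses the known pool, groups and features. Its improvement over $\sqrt{\log d}$ concerns a row chosen independently of the estimation labels. A row chosen after inspecting $\hat p$ requires the simultaneous bound.

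The characterization is a worst case over overlaps for given group sizes, and particular families can be easier. For instance, subfamilies supported on disjoint parts of the pool can be fitted separately, each with its own budget (1). We do not determine the best errors for each overlap pattern, and the bounds do not adapt to proportions near zero or one. The constants, including $K$, have not been evaluated, and we report no experiments.
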